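# A Short Proof of the 0.6174-Approximation of EPOL for Subset Selection with a Linear Cost Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a monotone submodular function under a linear cost constraint is a basic subset selection problem. Liu and Qian (2025) proved that the evolutionary algorithm POMC solves it with approximation ratio $1/2$, and that their algorithm EPOL, which guesses one item before running POMC, has ratio $0.6174$. Their proof, like the greedy analysis of Feldman, Nutov and Shoham on which it rests, uses an implicitly defined function, several case distinctions, and a separate minimization lemma. We give a short proof that needs none of these. It consists of one lemma, which bounds the cost of reaching a given value by an integral, and one estimate of that integral, in which the value of the guessed item cancels. We obtain the ratio $(3-\ln 4)/(4-\ln 4)>0.6174$ with the same expected running time. The argument also proves the corresponding theorem for the greedy algorithm.

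## 1. Introduction

In subset selection with a linear cost constraint, each of $n$ items has a cost, and we seek a set of total cost at most $B$ that maximizes a monotone submodular function $f$. Budgeted versions of maximum coverage (Feige, 1998) and influence maximization (Kempe et al., 2003) are standard examples. Unless $\mathrm{P}=\mathrm{NP}$, no constant ratio above $1-1/e\approx0.632$ is attainable in polynomial time (Feige, 1998).

Greedy algorithms reach this limit when combined with enumeration. Sviridenko (2004) guessed three items of an optimal solution, and two were later shown to suffice (Kulik et al., 2021; Feldman et al., 2023). With no guess, Greedy$^+$ has ratio $1/2$ (Yaroslavtsev et al., 2020), and with one guess it has ratio $(3-\ln4)/(4-\ln4)$ (Feldman et al., 2023). Recently, Jiang et al. (2026) reached $1-1/e$ with $O(n^2)$ evaluations, using a different and more elaborate greedy algorithm.

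Evolutionary algorithms have followed a similar path. Qian et al. (2017) introduced POMC and proved the ratio $(1-1/e)/2$, and Zhu et al. (2024) obtained $1/2$ with another algorithm. Liu and Qian (2025) showed that POMC itself attains $1/2$. Their main result is that EPOL, the one-guess version of POMC, attains $0.6174$.

The two proofs of the ratio $0.6174$ that we know, by Feldman et al. and by Liu and Qian, share one plan. They bound value from below as a function of cost, by a curve that is first exponential and then linear. This gives a ratio $1-z(r)$, where $r\le 1/2$ is the relative value of the costliest optimal item and $z(r)$ solves

$$\frac{r}{z(r)}-1=\ln\frac{z(r)}{1-r}.\tag{1}$$

They then distinguish cases by the relative value $t$ of the guessed item. For $t\ge1/3$ they use the ratio $1/2$. For $t<1/3$ they use the monotonicity of $z(\cdot)$ and minimize $1-(1-t)\,z(t/(1-t))$. Liu and Qian cite Feldman et al. for the properties of $z(\cdot)$ and for this minimization.

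We instead fix the desired value in advance and bound the cost of reaching it. Table 1 compares the arguments. Our contributions are as follows.

- We give a sufficient condition, in the form of one integral, for POMC to reach a target value (Lemma 3.2). The ratio $1/2$ follows at once (Theorem 3.1).
- We verify the condition for EPOL by one calculation, valid for every value of the guessed item. This proves the main theorem of Liu and Qian at full strength (Theorem 4.1).
- We show that the same proof covers 1-guess-Greedy$^+$ (Corollary 4.2).

The guarantees themselves are due to the authors cited above. Our proofs use no external result.

*Table 1.* Ingredients of the proofs of the ratio $0.6174$.

| | Feldman et al. (greedy) | Liu and Qian (EPOL) | This paper (both) |
|---|---|---|---|
| Progress bound | differential inequality in two phases | interpolated inequality in three cases | one inequality |
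| Properties of $z(\cdot)$ | proved | cited | not used |
| Separate case $t\ge1/3$ | yes | yes | no |
| Minimization over $t$ | proved | cited | not used, as $t$ cancels |

## 2. Preliminaries

Let $V$ be a set of $n$ items. We write $v$ for $\{v\}$, and put $f(Y\mid X)=f(X\cup Y)-f(X)$. A function $f:2^V\to\mathbb R$ is *monotone* if $f(X)\le f(Y)$ for $X\subseteq Y$. It is *submodular* if $f(v\mid X)\ge f(v\mid Y)$ for $X\subseteq Y$ and $v\notin Y$. When both hold, adding the items of $O\setminus Y$ to $Y$ one at a time gives

$$f(O)-f(Y)\le\sum_{v\in O\setminus Y}f(v\mid Y)\qquad\text{for all }O,Y\subseteq V.\tag{2}$$

**Definition 2.1** (Subset Selection with a Linear Cost Constraint). An instance $(V,f,c,B)$ consists of a monotone submodular function $f$ with $f(\emptyset)=0$, item costs $c(v)>0$, and a budget $B\ge0$. A set $X$ is *feasible* if $c(X)=\sum_{v\in X}c(v)\le B$. The task is to maximize $f$ over the feasible sets.

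Let $X^*$ be an optimal solution, and let $\delta=\min_{v\in V}c(v)$. For an item $w$ with $c(w)\le B$, the *residual instance* of $w$ is $(V\setminus w,\ f(\cdot\mid w),\ c,\ B-c(w))$. It again satisfies Definition 2.1. All integrals below are oriented, so that $\int_p^q=-\int_q^p$.

### 2.1. Previous Algorithms

#### 2.1.1. Greedy Algorithms

Greedy$^+$ starts from $X=\emptyset$. As long as some item outside $X$ fits in the budget, it adds one such item with the largest density $f(v\mid X)/c(v)$. Its candidates are the sets it visits and their feasible one-item extensions, and it returns the best candidate. The algorithm 1-guess-Greedy$^+$ runs Greedy$^+$ on the residual instance of each $w$, adds $w$ to the result, and returns the best set obtained.

#### 2.1.2. POMC and EPOL

Write $Z\succeq X$ if $f(Z)\ge f(X)$ and $c(Z)\le c(X)$, and $Z\succ X$ if in addition one of these inequalities is strict.

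**Algorithm 1** (POMC). Start with the population $P=\{\emptyset\}$, and repeat the following iteration.

1. Pick a uniformly random $X\in P$.
2. Form $X'$ from $X$ by switching the membership of each item independently with probability $1/n$.
3. If $X'$ is feasible and no $Z\in P$ has $Z\succ X'$, delete every $Z\in P$ with $X'\succeq Z$ and insert $X'$.

The output at any time is a member of $P$ of largest value.

The original formulation assigns the value $-\infty$ to infeasible sets, which has the same effect as rejecting them. As in the earlier analyses, $P_{max}$ is treated as a fixed bound on the population size throughout the runs considered. We use only two properties of POMC.

- **(P1)** If a feasible set $X$ belongs to $P$ or is generated, then from that iteration on $P$ contains some $Z\succeq X$. This follows from step 3 and the transitivity of $\succeq$.
- **(P2)** For $X\in P$ and $v\notin X$, the next iteration generates $X\cup v$ with probability at least $\frac1{P_{max}}\cdot\frac1n(1-\frac1n)^{n-1}\ge\frac1{enP_{max}}$, whatever the history.

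**Algorithm 2** (EPOL). For each $w$ with $c(w)\le B$, run POMC on the residual instance of $w$, and let $X_w$ be its output. Output the best of the sets $X_w\cup w$.

Liu and Qian leave the stopping rule open and charge every run the same bound. To make this precise, we let the runs advance in rounds, with one iteration of each run per round. For both algorithms, we count iterations until the current output has the required value.

## 3. The $1/2$-Approximation of POMC

**Theorem 3.1** (Liu and Qian, 2025). *On every instance, the expected number of iterations until POMC outputs a feasible set $X$ with $f(X)\ge f(X^*)/2$ is at most $enBP_{max}/\delta$.*

Both this theorem and the one for EPOL are direct applications of the following lemma. In it, $z$ is the loss we accept and $\tau$ is the target value.

**Lemma 3.2.** *Let $O$ be a nonempty feasible set, let $o$ be a costliest item of $O$, and let $a\ge f(o)$ and $z>0$. Put*

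$$\tau=f(O)-z,\qquad h(u)=\max\{z,\ f(O)-a-u\},$$

*and suppose that*

$$\int_0^{\tau}\frac{du}{h(u)}\le1.\tag{3}$$

*Then the expected number of iterations until the population of POMC contains a feasible set of value at least $\tau$ is at most $enBP_{max}/\delta$.*

The idea is to reserve the budget $c(o)$ for the item $o$, leaving $L=B-c(o)$. At value $u$, either adding $o$ reaches the target, or further value can be bought at a price of at most $L/h(u)$ per unit. Condition (3) says that these prices add up to at most $L$.

Setting aside the costliest item is the idea of Yaroslavtsev et al. (2020), and the two bounds combined in $h$ are those of Feldman et al. (2023). Waiting for favorable one-item mutations is the standard method of Friedrich and Neumann (2015) and Qian et al. (2017), which Liu and Qian combined with those two bounds. Summing or integrating a reciprocal rate is familiar from greedy covering (Wolsey, 1982) and variable drift analysis (Johannsen, 2010). Here it amounts to separating variables in the differential inequality of Feldman et al. Our simplification is to use the unevaluated integral as the measure of progress, and to keep $z$ independent of $a$.

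**Proof of Lemma 3.2.** The function $h$ is positive, continuous and non-increasing. Define

$$L=B-c(o)\ge 0,\qquad \Phi(X)=L\int_0^{f(X)}\frac{du}{h(u)},$$

and call a set $X$ *efficient* if $c(X)\le\Phi(X)$. The empty set is efficient.

*One step.* Let $X$ be efficient with $f(X)<\tau$. By Eq. (3),

$$c(X)\le\Phi(X)\le L.\tag{4}$$

Since $o$ is a costliest item of $O$, the set $X\cup v$ is therefore feasible for every $v\in O$.

Suppose that $f(X\cup o)<\tau=f(O)-z$. Submodularity also gives $f(X\cup o)\le f(X)+a$. These two bounds give the first inequality in

$$h(f(X))\le f(O)-f(X\cup o)\le\sum_{v\in R}f(v\mid X),\qquad R=O\setminus(X\cup o),$$

and the second follows from Eq. (2) and submodularity. The left side is positive, so $R$ is nonempty. As $c(R)\le L$, we get $\sum_{v\in R}c(v)\,h(f(X))\le\sum_{v\in R}L\,f(v\mid X)$. Hence some $v\in R$ satisfies

$$c(v)\,h(f(X))\le L\,f(v\mid X).\tag{5}$$

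Because $h$ is non-increasing, every item $v\notin X$ satisfying Eq. (5) has

$$\Phi(X\cup v)-\Phi(X)\ge\frac{L\,f(v\mid X)}{h(f(X))}\ge c(v).\tag{6}$$

In particular, $X\cup v$ is efficient.

*Counting iterations.* Let $J$ be the largest value of $\Phi$ on the efficient members of $P$. Initially $J=0$. If $X$ is efficient and $Z\succeq X$, then $c(Z)\le c(X)\le\Phi(X)\le\Phi(Z)$. By (P1), $J$ is thus always defined, never decreases, and is at least $\Phi(X)$ once a feasible efficient set $X$ has been generated.

While no member of $P$ has value at least $\tau$, let $X$ be an efficient member with $\Phi(X)=J$. By the first part, there is an item $v\in O\setminus X$ such that generating $X\cup v$ either reaches the target or increases $J$ by at least $c(v)\ge\delta$. Call an iteration a *success* if it has one of these two effects. By (P2), the expected wait for each success is at most $enP_{max}$. By Eq. (4), $J\le L$ until the target is reached. The number of successes needed is therefore at most $L/\delta+1\le B/\delta$, where we used $c(o)\ge\delta$. $\square$

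**Proof of Theorem 3.1.** We may assume $f(X^*)>0$. Apply Lemma 3.2 with $O=X^*$, $a=f(o)$ and $z=f(X^*)/2$. Then $\tau=z$ and $h\ge z$, so Eq. (3) holds. $\square$

For comparison, take $f(O)=1$, $a=r\le1/2$ and $z\le 1/2$. The integral in Eq. (3) is then $r/z+\ln((1-r)/z)$, so Eq. (1) is the case of equality in Eq. (3). We never need to solve that equation, since it suffices to check the inequality at one fixed $z$.

## 4. The $0.6174$-Approximation of EPOL

We apply Lemma 3.2 to the residual instance of the most valuable optimal item, the same guess as in the earlier proofs.

**Theorem 4.1** (Liu and Qian, 2025). *On every instance, the expected number of iterations until EPOL outputs a feasible set $X$ with*

$$f(X)\ge\frac{3-\ln4}{4-\ln4}\cdot f(X^*)\ge0.6174\cdot f(X^*)$$

*is at most $en^2BP_{max}/\delta$.*

*Proof.* We may assume $f(X^*)>0$. Scaling $f$ does not affect the algorithm, so let $f(X^*)=1$. Put $z=1/(4-\ln4)$, so that the claimed ratio is $1-z$. Since $\ln4<1.3863$, we have $z<0.3826$.

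Let $w$ maximize $f(w)$ over $X^*$, and put $a=f(w)$ and $O=X^*\setminus w$. If $O$ is empty, the output is optimal from the start. Otherwise let $o$ be a costliest item of $O$. The set $O$ is feasible in the residual instance of $w$, and

$$f(O\mid w)=1-a,\qquad f(o\mid w)\le f(o)\le a.$$

For this instance, the quantities in Lemma 3.2 are $\tau=1-a-z$ and $h(u)=\max\{z,1-2a-u\}$. To check Eq. (3), substitute $s=1-2a-u$ and split the integral at $z$ and $2z$:

$$
\begin{aligned}
\int_0^\tau\frac{du}{h(u)}
&=\int_{z-a}^{z}\frac{ds}{z}+\int_z^{2z}\frac{ds}{s}+\int_{2z}^{1-2a}\frac{ds}{\max\{z,s\}}\\[2pt]
&\le\frac az+\ln2+\frac{1-2a-2z}{2z}
\;=\;\ln2+\frac1{2z}-1\;=\;1.
\end{aligned}\tag{7}
$$

The bound on the last integral holds for either order of its limits, because its integrand is at most $1/(2z)$ for $s\ge2z$ and at least $1/(2z)$ for $s\le2z$.

The residual instance has fewer than $n$ items, budget at most $B$, and item costs at least $\delta$. By Lemma 3.2, after at most $enBP_{max}/\delta$ rounds in expectation, its output satisfies $c(X_w)\le B-c(w)$ and $f(X_w\mid w)\ge1-a-z$. Then $X_w\cup w$ is feasible and has value at least $1-z$. Each round consists of at most $n$ iterations, which gives the stated bound. $\square$

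Eq. (7) also explains the constant. The splitting point $2z$ is the one for which the terms in $a$ cancel. What remains is the linear equation $\ln2+1/(2z)-1=1$ for $1/z$.

The first part of the proof of Lemma 3.2 does not involve a population. It therefore also yields the theorem of Feldman et al. (2023).

**Corollary 4.2.** *The algorithm 1-guess-Greedy$^+$ has approximation ratio at least $(3-\ln4)/(4-\ln4)$.*

*Proof.* We claim that, under the hypotheses of Lemma 3.2, Greedy$^+$ returns a set of value at least $\tau$. Suppose that all its candidates have smaller value, and let $X$ be an efficient set that it visits. By Eq. (4), $X\cup o$ is feasible, so it is a candidate and $f(X\cup o)<\tau$. Hence some item outside $X$ fits and satisfies Eq. (5). The algorithm therefore continues. The item it chooses has at least the same density, so it also satisfies Eq. (5), and the next set is efficient by Eq. (6). By induction from $\emptyset$, the algorithm never stops, which is impossible. This proves the claim. Applying it to the residual instance of $w$, with Eq. (7), proves the corollary. $\square$

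## 5. Conclusion

Bounding cost in terms of value reduces the guarantees of POMC and EPOL to one integral condition. For EPOL, that condition follows from the calculation in Eq. (7), and the same calculation handles 1-guess-Greedy$^+$. We do not claim that the ratio $(3-\ln4)/(4-\ln4)$ is tight, and our proof does not decide whether EPOL attains $1-1/e$ within the same number of iterations.
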